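# How Soon Do Consistency and Diligence Conflict? A Sharp Horizon for Gaussian Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Kummerfeld and Danks showed that no estimator for a nontrivial framework is both consistent and diligent. We ask how much data it takes before this conflict costs anything, and answer for a $d$-dimensional Gaussian mean with identity covariance. The benchmark is an oracle that is told when the change occurred. For large $d$ and $2\le N\le(e/2)^{d/2}$ observations, the least worst-case ratio of mean squared error to the oracle's is

$$1+N\,(2/e)^{d/2}\,e^{O(\sqrt{d\log d})}.$$

As $N+d\to\infty$, the ratio is asymptotic to $\max\{1,s\}$, where $s-\log(1+s)=(2/d)\log N$. If accuracy is required only with a fixed probability, the latter formula holds with $\log\log N$ in place of $\log N$, provided $d\to\infty$ and $\log\log N=O(d)$. The upper bounds hold whatever data precede the change.

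## 1 Notation

Let $\mathcal F_d$ be the framework of distributions $\mathcal N(\theta,I)$ with $\theta\in\mathbb R^d$. We identify a distribution with its mean and use Euclidean distance.¹ An estimator $M$ observes $N=n_1+n_2$ independent data points: first $n_1\ge0$ from $\theta_1$, and then $n_2\ge1$ from $\theta_2$. It knows $N$ but not $n_2$, and its target is $\theta_2$. The case $n_1=0$ is a *static* world.

**Definition** (Kummerfeld and Danks [8]): $M$ is *consistent* if it converges in probability to the truth in every static world. It is *diligent* if

$$\forall\theta_1\ne\theta_2\ \forall\delta>0\ \exists\epsilon>0\ \exists n_2\ \forall n_1\quad P(|M-\theta_2|<\delta)>\epsilon .$$

That is, a fixed amount of new data gives $M$ a fixed chance of recovery, however long the earlier record.

An oracle that knew $n_2$ could average the latest $n_2$ observations. Its mean squared error, $d/n_2$, is the minimax value.

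**Definition:** The *price* of $M$ at length $N$ is

$$\sup_{n_1+n_2=N}\ \sup_{\theta_1,\theta_2}\ \frac{n_2}{d}\,E|M-\theta_2|^2 .$$

Let $\rho_d(N)$ be the infimum of the price over all estimators.² That is, $\rho_d(N)$ is the factor by which we must fall behind the oracle if one method is to serve both static and changing worlds.

By Markov's inequality, an estimator whose price is bounded in $N$ would be both consistent and diligent. The members of $\mathcal F_d$ are mutually absolutely continuous, so the theorem of [8] gives $\sup_N\rho_d(N)=\infty$. It does not say when the price first departs appreciably from 1, which is our question. To state the answer, let

$$J(s)=\tfrac12\big(s-\log(1+s)\big)\quad(s\ge0),\qquad H_d=e^{dJ(1)}=(e/2)^{d/2},$$

and define $s_d(N)$ by $dJ(s_d(N))=\log N$.

A logarithmic price for an unknown window length is familiar from pointwise adaptive estimation: see Lepski [9], Brown and Low [3] and, for sharp constants, Lepski and Spokoiny [10]. For fixed $d$, our formula reduces to $\rho_d(N)\sim(2/d)\log N$, a result of that classical kind. For changing distributions, Mazzetto and Upfal [13] choose windows adaptively, and Gafni, Iyengar and Zeevi [5] bound the cumulative error of a detect-and-restart method, including for vector data. Those guarantees lose constant or logarithmic factors. To our knowledge, the threshold $H_d$, the exponentially small excess below it, and the limiting price above it for growing $d$ are new. The main step is Lemma 2, which shows that a suitably averaged form of Lepski's rule satisfies an exact James–Stein inequality at every window length simultaneously.

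We use two standard facts. First, let $B$ be standard Brownian motion in $\mathbb R^d$, and let $x\ge d$. The Chernoff bound for $\chi^2_d$, combined with Doob's maximal inequality, gives

$$P\Big(\sup_{h\le b}|B_h|^2\ge xb\Big)\le p(x):=e^{-dJ(x/d-1)}=(x/d)^{d/2}e^{-(x-d)/2}. \tag{1}$$

Second, let $y\sim\mathcal N(\theta,\tau I)$, and let $G:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz with polynomially bounded derivatives. Stein's identity [15] states that $E\langle y-\theta,G(y)\rangle=\tau E\operatorname{div}G(y)$.

¹ Any known nonsingular covariance reduces to this case if we use Mahalanobis distance. We make no claim about non-Gaussian frameworks.

² The lower bounds allow randomized estimators. The estimators that we construct are deterministic.

## 2 Lemma: Static Accuracy ⇒ Errors After a Change

**Lemma 1:** Let $N\ge2$. Suppose that $M$ has mean squared error at most $(1+\beta)d/N$ in every static world, and at most $rd$ whenever $n_2=1$. Put

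$$\beta'=\frac{\beta}{N-1},\qquad r'=1+\frac{(r-1)N}{N-1}.$$

Then $\beta\ge0$, and for all $s,b,x>0$,

$$r'\ \ge\ s\,P(\chi^2_{d+2}\le d+x)-2\sqrt{s\beta'\,e^{dJ(s)+sx/2}}, \tag{2}$$

$$\sqrt{r'd}\ \ge\ b\sqrt{\Phi(x)}-\sqrt{d\beta'\,e^{b^2/2+bx}}, \tag{3}$$

where $\Phi$ is the standard normal distribution function.

*Proof.* We reduce to estimating a normal mean while doing well at one point, a problem studied by Bickel [2]. We then change measure in the manner of [3].

Let $c=1-1/N$, $m=((N-1)\theta_1+\theta_2)/N$ and $\mu=(\theta_2-m)/\sqrt c$. Static worlds correspond to $\mu=0$. The data are equivalent to three independent pieces:

- the overall mean $\bar X\sim\mathcal N(m,I/N)$;
- the contrast $Z=(X_N-\bar X)/\sqrt c\sim\mathcal N(\mu,I)$;
- the residuals of the first $N-1$ observations about their own mean, whose law involves no parameter.

Give $m$ the prior $\mathcal N(0,VI)$. Its posterior is $\mathcal N(Nv\bar X,vI)$, where $v=1/(N+1/V)$. The function $h(Z)=c^{-1/2}E[M-Nv\bar X\mid Z]$ does not depend on $\mu$. By Jensen's inequality, the mean squared error of $M$, averaged over $m$, is at least $dv+cE_\mu|h-\mu|^2$. Thus $\beta\ge0$, and for any $\zeta>0$ a sufficiently large $V$ gives

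$$E_0|h|^2\le d(\beta'+\zeta),\qquad \sup_\mu E_\mu|h-\mu|^2\le d(r'+\zeta).$$

For (2), let $\mu\sim\mathcal N(0,sI)$, with posterior mean $\hat\mu=sZ/(1+s)$. Then

$$E|h-\mu|^2=sd+E\big[|h|^2-2\langle h,\hat\mu\rangle\big].$$

Let $A=\{|Z|^2\le(1+s)(d+x)\}$. Off $A$, the bracket is at least $-|\hat\mu|^2$, and

$$E[|\hat\mu|^2;A^c]\le sE[\chi_d^2;\chi_d^2>d+x]=sd\,P(\chi^2_{d+2}>d+x).$$

On $A$, the density of $Z$ relative to $\mathcal N(0,I)$ satisfies

$$(1+s)^{-d/2}\exp\Big(\frac{s|Z|^2}{2(1+s)}\Big)\le e^{dJ(s)+sx/2}. \tag{4}$$

Since $E|\hat\mu|^2\le sd$, Cauchy–Schwarz gives

$$E[\langle h,\hat\mu\rangle;A]\le\big(sd\,e^{dJ(s)+sx/2}E_0|h|^2\big)^{1/2}.$$

Combining these bounds and letting $\zeta\to0$ proves (2).

For (3), fix $\mu$ with $|\mu|=b$, and let $A=\{\langle Z-\mu,\mu\rangle\le bx\}$. Then $P_\mu(A)=\Phi(x)$, and $dP_\mu/dP_0\le e^{b^2/2+bx}$ on $A$. Apply the triangle inequality in $L^2(P_\mu)$ to $\mu1_A=(\mu-h)1_A+h1_A$, and let $\zeta\to0$. ∎

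## 3 Construction: Averaging over Thresholds ⇒ Oracle Accuracy

Let $Y_k$ be the average of the latest $k$ observations, and let $t_k=1/k$. Let $Y(t)$, for $t_N\le t\le1$, be the piecewise linear path with $Y(t_k)=Y_k$. Smaller values of $t$ thus correspond to longer windows. Define

$$T_j(u)=\frac{|Y_j-Y(u)|}{\sqrt{t_j-u}}\quad(u<t_j),\qquad T_j(u)=0\quad(u\ge t_j),$$

$$T(t)=\max_j\ \max_{t\le u\le1}T_j(u).$$

The function $T$ is continuous and nonincreasing, with $T(1)=0$. It measures the disagreement within the window indexed by $t$.

**Definition:** Given $\lambda>0$ and $\kappa>2$, let $\varphi(x)=\min\{1,(\lambda/x)^\kappa\}$, with $\varphi(0)=1$, and let $w(t)=\varphi(T(t))$. The *averaged window estimator* is

$$M_{\lambda,\kappa}=Y_1-\int_{t_N}^1w(t)\,Y'(t)\,dt .$$

That is, draw a tolerance $\Lambda$ with $P(\Lambda\ge x)=\varphi(x)$, and let $\sigma=\min\{t:T(t)\le\Lambda\}$ index the longest window within that tolerance. Then $P_\Lambda(\sigma\le t)=w(t)$, and so $M_{\lambda,\kappa}=E_\Lambda Y(\sigma)$.³ We write

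$$L=E\Lambda^2=\frac{\lambda^2\kappa}{\kappa-2}.$$

Suppose now that the latest $n$ observations are i.i.d. from $\theta$, and that the earlier ones take arbitrary fixed values. Put $\tau=1/n$ and $y=Y_n$. Condition on the residuals of the latest $n$ observations about $y$. Then $y\sim\mathcal N(\theta,\tau I)$, and

$$Y(t)=\min\{t/\tau,1\}\,y+(\text{a term not involving }y). \tag{5}$$

We decompose the estimator as $M_{\lambda,\kappa}=y-G+R$, where

$$G=\int_{t_N}^\tau wY'\,dt=E_\Lambda[\,y-Y(\sigma);\ \sigma<\tau],$$

$$R=\int_\tau^1(1-w)Y'\,dt=E_\Lambda[\,Y(\sigma)-y;\ \sigma>\tau].$$

The term $G$ comes from retaining old data, and $R$ comes from discarding current data. By (5), $R$ does not involve $y$. Finally, let

$$W=\int_{t_N}^\tau w\,dt=E_\Lambda(\tau-\sigma)^+\le\frac1n-\frac1N .$$

**Lemma 2:** We have $|G|^2\le LW$. For almost every $y$, we also have

$$\tau\operatorname{div}_yG\ \ge\ (d-1-\kappa/2)\,W .$$

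*Proof.* If $\sigma<\tau$, then $|y-Y(\sigma)|=T_n(\sigma)\sqrt{\tau-\sigma}\le\Lambda\sqrt{\tau-\sigma}$. Cauchy–Schwarz gives the first claim.

For $u<\min\{t_j,\tau\}$ with $T_j(u)>0$, put

$$a=t_j-u,\qquad\gamma=\frac{\min\{t_j,\tau\}-u}{a}\in(0,1],\qquad \mathbf e=\frac{Y_j-Y(u)}{|Y_j-Y(u)|}.$$

By (5), $\nabla_yT_j(u)=\gamma\sqrt a\,\mathbf e/\tau$, which has norm at most $\tau^{-1/2}$. For $u\ge\tau$, the quantity $T_j(u)$ does not involve $y$. Hence $w(t)$ is Lipschitz in $y$, uniformly in $t$, and $G$ is locally Lipschitz with derivatives of at most linear growth. By the theorems of Rademacher and Fubini, for almost every $y$ the gradient $\nabla_yw(t)$ exists for almost every $t$, and

$$\tau\operatorname{div}_yG=dW-\int_{t_N}^\tau Q(t)\,dt,\qquad Q(t):=-\tau\langle\nabla_yw(t),Y'(t)\rangle .$$

Fix such a $y$. Where $T(t)\le\lambda$, the weight $w(t)$ takes its maximum possible value, so $Q(t)=0$. Where $T(t)>\lambda$, choose any pair $(j,u)$ attaining the maximum in $T(t)$. As a function of $y$, $\varphi(T_j(u))$ is locally smooth and touches $w(t)$ from above, so the two have the same gradient. Thus $Q(t)=0$ if $u\ge\tau$, and otherwise

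$$Q(t)=|\varphi'(T(t))|\,\gamma\sqrt a\,\langle\mathbf e,Y'(t)\rangle. \tag{6}$$

Note that $|\varphi'(T)|\,T=\kappa w$ when $T>\lambda$.

Each $T_j^2$ is continuous and piecewise rational in $u$. Consequently $[t_N,\tau]$ divides into finitely many intervals of two kinds. A *plateau* is a maximal interval on which $T$ is constant. On the interior of a *slope*, $T$ equals a single $T_j$, is smooth and strictly decreasing, and stays on one side of $\lambda$. We need only consider intervals on which $T>\lambda$.

On a slope, take $u=t$ in (6). Differentiating $|Y_j-Y(t)|=T(t)\sqrt{t_j-t}$ gives

$$\sqrt a\,\langle\mathbf e,Y'\rangle=a|T'|+T/2.$$

Since $\gamma a\le\tau-t$ and $w'=|\varphi'(T)|\,|T'|$, it follows that

$$Q(t)\le(\tau-t)\,w'(t)+\tfrac\kappa2\,w(t).$$

Now consider a plateau $[u-\Delta,u]$ with value $T$. If $u=\tau$, a maximizing pair has second coordinate at least $\tau$, and so $Q=0$. Otherwise $u$ is the lower endpoint of a slope, and $T=T_j(u)$ for some $j$. We may use this one pair in (6) throughout the plateau. Since $T_j(u-\Delta)\le T$,

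$$\langle\mathbf e,Y(u)-Y(u-\Delta)\rangle=\langle\mathbf e,Y_j-Y(u-\Delta)\rangle-T\sqrt a\ \le\ T\big(\sqrt{a+\Delta}-\sqrt a\big)\ \le\ \frac{T\Delta}{2\sqrt a}.$$

The integral of $Q$ over the plateau is therefore at most $\frac\kappa2w\Delta$.

Summing over all intervals and integrating by parts, we obtain

$$\int_{t_N}^\tau Q\,dt\ \le\ \frac\kappa2W+\int_{t_N}^\tau(\tau-t)\,w'(t)\,dt\ \le\ \Big(\frac\kappa2+1\Big)W.\qquad∎$$

The number of windows does not appear in Lemma 2. This allows the Stein effect to pay in full for the retention of old data.

**Lemma 3:** Let $\kappa\ge4$ and $\lambda^2\ge\frac32(d+2)$. If the latest $n$ observations are i.i.d. from $\theta$, then for any fixed values of the earlier observations,

$$E|M_{\lambda,\kappa}-\theta|^2\ \le\ \frac dn+\Big(\frac1n-\frac1N\Big)(L+\kappa+2-2d)^++72\,\lambda^4(\log n)^2\,p(\lambda^2).$$

*Proof.* Stein's identity and Lemma 2 give

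$$E|y-G-\theta|^2=d\tau+E\big[|G|^2-2\tau\operatorname{div}G\big]\le d\tau+(L+\kappa+2-2d)\,EW .$$

This accounts for the first two terms. Since $R$ is independent of $y$, it adds at most $E[|R|^2+2|R||G|]$ to the error. Using $|G|^2\le L\tau$ and the representation of $R$ as an average over $\Lambda$, we bound this addition by

$$E\big[\,2|Y(\sigma)-y|^2+L\tau;\ \sigma>\tau\big]. \tag{7}$$

For $2\le k\le n$, let $A_k=\{t_k<\sigma\le t_{k-1}\}$ and $U_k=\max_{j<k}T_j(t_k)^2$. We claim that $U_k>\lambda^2$ on $A_k$. Indeed, on that event there is a $j<k$ for which

$$u\mapsto|Y_j-Y(u)|^2-\Lambda^2(t_j-u)$$

is positive somewhere in $[t_k,t_{k-1})$ and nonpositive at $t_{k-1}$. This function is convex on $[t_k,t_{k-1}]$, so it is positive at $t_k$. Thus $U_k>\Lambda^2\ge\lambda^2$.

The vectors $Y_k-\theta$, for $k\le n$, are jointly distributed as Brownian motion at the times $t_k$. Both $A_k$ and the value of $Y(\sigma)-Y_k$ on $A_k$ are determined by $\Lambda$ and the differences among $Y_1,\dots,Y_k$. The increment $Y_k-y$ is independent of these, has mean zero, and has expected squared norm at most $d/k$. On $A_k$ we also have $|Y(\sigma)-Y_k|^2\le|Y_{k-1}-Y_k|^2\le U_k/k$. Since $d\le\lambda^2$ and $L\le2\lambda^2$, expression (7) is at most

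$$\sum_{k=2}^n\frac6k\,E[U_k;\ U_k>\lambda^2]. \tag{8}$$

Now $U_k$ is a maximum of $|B_h|^2/h$ over times $h$ whose ratios are at most $k^2$. For $x\ge\lambda^2$, cover those times by at most $3x\log k$ intervals of the form $[(1-1/x)b,\,b]$. Then (1) gives

$$P(U_k>x)\le3x(\log k)\,p(x-1)\le5x(\log k)\,p(x).$$

For $x\ge\frac32(d+2)$, the logarithmic derivative of $xp(x)$ is at most $-1/6$. Integrating the tail yields

$$E[U_k;\ U_k>\lambda^2]\le5\lambda^2(\lambda^2+6)(\log k)\,p(\lambda^2)\le12\lambda^4(\log k)\,p(\lambda^2).$$

Substitute this in (8), and use $\sum_{k=2}^n(\log k)/k\le(\log n)^2$. ∎

There is a choice of parameters for which the middle term of Lemma 3 vanishes. Let $M^*$ be the estimator with

$$\kappa=2\sqrt{d-1},\qquad\lambda^2=2d-4\sqrt{d-1}.$$

Then $L=2d-2-\kappa$, and the hypotheses of Lemma 3 hold for $d\ge75$. Since $|(\log p)'|\le1/4$ on $[d,2d]$ and $p(2d)=1/H_d$, we have $p(\lambda^2)\le e^{\sqrt d}/H_d$. Therefore, for $d\ge75$,

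$$E|M^*-\theta_2|^2\ \le\ \frac d{n_2}\Big(1+288\,d\,e^{\sqrt d}\;\frac{n_2(\log n_2)^2}{H_d}\Big). \tag{9}$$

For example, if $d=1000$ and $n_2\le10^{30}$, the error of $M^*$ is at most $1+10^{-13}$ times the oracle's, whatever the size of the change. Together with Lemma 1, these bounds determine the price.

**Theorem 1:**

(a) There is an absolute constant $C$ such that, for all sufficiently large $d$ and all $2\le N\le H_d$,

$$\frac N{H_d}\,e^{-C\sqrt{d\log d}}\ \le\ \rho_d(N)-1\ \le\ \frac N{H_d}\,e^{C\sqrt d}.$$

(b) As $N+d\to\infty$ with $N\ge2$, we have $\rho_d(N)\sim\max\{1,s_d(N)\}$.

*Proof.* The upper bound in (a) follows from (9), since $\log N\le d$. For the lower bound, let $M$ have price $r=1+\beta$. We may assume that $\beta\le1/d$, since otherwise the bound is immediate. Then $r'\le1+2/d$. In (2), take $s=1+6/d$ and $x=3\sqrt{d\log d}$. For large $d$, the Chernoff bound gives $P(\chi^2_{d+2}>d+x)\le1/d$, so the first term on the right of (2) is at least $1+4/d$. Hence

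$$\frac\beta{N-1}\ \ge\ \frac{1}{sd^2}\,e^{-dJ(s)-sx/2}.$$

Since $dJ(s)\le\log H_d+3$, this proves (a).

For the upper bound in (b), let $S=d\max\{1,s_d(N)\}$. Then $S\ge\max\{d,2\log N\}\to\infty$. Take $\lambda^2=d+S+S^{2/3}$ and $\kappa=\sqrt S$. The first two terms of Lemma 3 sum to at most $(1+o(1))S/n$. Since $J'\ge1/4$ on $[1,\infty)$, we have $p(\lambda^2)\le N^{-1}e^{-S^{2/3}/4}$. The third term, multiplied by $n$, is thus $O(S^4e^{-S^{2/3}/4})=o(1)$. The price is at most $(1+o(1))S/d$.

For the lower bound in (b), pass to a subsequence along which $s_d(N)\to s_\infty\in[0,\infty]$. If $s_\infty\le1$, it suffices that $\rho_d(N)\ge1$, which is part of Lemma 1.

If $1<s_\infty<\infty$, then both $d$ and $N$ tend to infinity. Suppose that a fixed price $r<s_\infty$ is attainable infinitely often. Apply (2) with a fixed $s\in(r,s_\infty)$ and $x=d^{2/3}$. The square root tends to zero and $r'\to r$. So $r\ge s$, a contradiction.

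If $s_\infty=\infty$, then $N\to\infty$ and $d\,s_d(N)\sim2\log N$. Fix $\eta\in(0,1/2)$, and suppose that prices with $rd\le2(1-2\eta)\log N$ are attainable infinitely often. Apply (3) with $b^2=2(1-\eta)\log N$ and $x=\sqrt b$. The last term tends to zero, so $rd\ge(1-o(1))b^2$. This is again a contradiction. ∎

³ With a fixed tolerance, this is Lepski's rule [9] with interpolation. For $N=2$, it is then positive-part James–Stein shrinkage [7] of the latest observation toward the overall mean. A different soft form of Lepski's rule appears in [1]. The use of Stein's identity to analyse mixtures of estimators goes back to George [6] and to Leung and Barron [11]. Stabilizing a stopping rule by a random threshold is familiar from differential privacy [4].

## 4 Generalizing the Price

Our definition of price allows only one change, weighs static and changing worlds equally, and measures error in mean square. We vary these three choices in turn.

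First, Lemma 3 allows arbitrary earlier observations. Theorem 1 therefore remains true if the supremum in the price ranges over all possible values of the first $n_1$ data points. To the precision of that theorem, any number of earlier changes costs no more than one. In particular, (9) holds at every time along any fixed sequence of means, with $n_2$ the time since the latest change.

Second, we may accept more error after a change in return for less error in a static world. The same lemmas give the rate of exchange.

**Corollary:** Fix $r>1$, and let $d,N\to\infty$ with $\limsup(\log N)/d<J(r)$. Among estimators of price at most $r$, the infimum of the worst-case static mean squared error is

$$\frac dN\Big(1+N\,e^{-d(J(r)+o(1))}\Big).$$

*Proof.* For any fixed $s>r$, inequality (2) with $x=d^{2/3}$ gives $\beta\ge Ne^{-dJ(s)-o(d)}$. Conversely, fix $s\in(1,r)$ with $J(s)>\limsup(\log N)/d$, and take $\lambda^2=(1+s)d$ and $\kappa=\sqrt d$. By Lemma 3, the price is at most $s+o(1)$. When $n=N$ the middle term vanishes, so $\beta\le Ne^{-dJ(s)+o(d)}$. Let $s\to r$ in both bounds. ∎

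Third, the original definition of diligence asks only for some probability of success. Adopting that standard postpones the conflict by a further exponential.

**Definition:** For $0<\epsilon<1$, the *price in probability* $\rho_d^\epsilon(N)$ is the infimum of those $r$ for which some estimator satisfies

$$\forall\theta_1\,\forall\theta_2\ \forall\,n_1+n_2=N\qquad P\big(|M-\theta_2|^2\le rd/n_2\big)\ge\epsilon .$$

**Theorem 2:** Fix $\epsilon\in(0,1)$. Let $d\to\infty$ with $N\ge3$ and $(\log\log N)/d\to J(s)$, where $0\le s<\infty$. Then $\rho_d^\epsilon(N)\to\max\{1,s\}$. The upper bound holds for arbitrary earlier observations.

*Proof.* For the upper bound we use Lepski's rule on a grid. Put $\bar s=\max\{1,s\}$, fix a small $\eta>0$, and let

$$x=(1+\bar s+\eta)d,\qquad\lambda^2=x\,\frac{1+\eta}{1-\eta}.$$

The grid starts at 1, proceeds by $k\mapsto\lceil(1+\eta)k\rceil$, and stops before exceeding $N$. Output $Y_K$, where $K$ is the largest grid point such that $|Y_j-Y_k|^2\le\lambda^2(t_j-t_k)$ for all grid points $j<k\le K$.

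Let $n$ be the largest grid point not exceeding $n_2$, so that $n_2<(1+\eta)n$, and put $\tau=1/n$. Call $j<k$ a *near pair* if $k\le j/\eta^2$. The grid has $O_\eta(\log N)$ points and near pairs, and $p(x)\log N\to0$. So, with probability tending to 1, all grid points and near pairs up to $n$ satisfy

$$|Y_j-\theta_2|^2\le xt_j,\qquad|Y_j-Y_k|^2\le x(t_j-t_k).$$

The remaining pairs up to $n$ then satisfy $|Y_j-Y_k|^2\le x(\sqrt{t_j}+\sqrt{t_k})^2\le\lambda^2(t_j-t_k)$. Hence $K\ge n$.

Let $K'$ be the smaller of $K$ and the first grid point beyond $n/\eta^2$, with $K'=K$ if there is no such point. Then $|Y_K-Y_{K'}|\le\eta\lambda\sqrt\tau$, and $K'$ has only $O_\eta(1)$ possible values $k\ge n$. For each of them, write

$$Y_n-Y_k=u_k\xi+b_k,\qquad\xi=Y_n-\theta_2,\qquad u_k=1-n/k,$$

where $b_k$ is independent of $\xi$. With probability tending to 1, we have $|\xi|^2=(1+o(1))d\tau$ and $|\langle\xi,b_k\rangle|\le d^{1/4}\sqrt\tau\,|b_k|$ for all these $k$. At $k=K'$ we also have $|Y_n-Y_k|^2\le\lambda^2u_k\tau$, so $|b_k|=O(\sqrt{d\tau})$. Since $\lambda^2\ge2d$,

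$$|Y_{K'}-\theta_2|^2\le\tau\big(d-2u_kd+\lambda^2u_k\big)+o(d\tau)\le\tau(\lambda^2-d)+o(d\tau).$$

Thus $|Y_K-\theta_2|^2\le(\bar s+O(\eta))d/n_2$ with probability tending to 1, uniformly in $n_2$, $\theta_2$ and the earlier data. Letting $\eta\to0$ proves the upper bound.

For the lower bound, suppose that $r$ is attainable. Give the mean of a static world an increasingly diffuse Gaussian prior. The posterior is Gaussian with covariance tending to $I/N$, and a ball has most posterior mass when centred at the posterior mean. Hence $\epsilon\le P(\chi_d^2\le rd)$, and so $\liminf\rho_d^\epsilon(N)\ge1$.

It remains to exclude a fixed $r$ with $1\le r<s$. We mix over scales, as in the testing bounds of [12, 14]. Fix $s'\in(r,s)$, and let $k_i=d^{2i}$ for $0\le i\le m$, where

$$m=\Big\lfloor\frac{\log N}{2\log d}\Big\rfloor=e^{d(J(s)+o(1))}.$$

Let $P_0$ be the static world with mean zero. For $i\ge1$, let $P_i$ have $\theta_1=0$, $n_2=k_i$ and $\theta_2\sim\mathcal N(0,s'I/k_i)$. The events

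$$A_i=\Big\{\tfrac12\big(\sqrt{s'}-\sqrt r\big)\le|M|\sqrt{k_i/d}\le3\sqrt{s'}\Big\}$$

are disjoint for large $d$. If $M$ attains $r$, then $P_i(A_i)\ge\epsilon-o(1)$, uniformly in $i$.

Obtain $P_i'$ from $P_i$ by resetting the mean of the latest $k_{i-1}$ observations to zero. This changes the law in total variation by at most $\sqrt{k_{i-1}}\,E|\theta_2|\le\sqrt{s'/d}$. The likelihood ratios $dP_i'/dP_0$ depend on disjoint blocks of data, so they are independent under $P_0$. Apply (4) to the normalized block sum, with $s'(1-d^{-2})$ in place of $s$ and with $x=d^{2/3}$. It shows that each ratio is at most $\ell=e^{dJ(s')+o(d)}$ outside an event of $P_i'$-probability $o(1)$. Set the ratio to zero on that event.

Fix an integer $q>1/\epsilon$, and divide the indices into $q$ groups of size at least $\lfloor m/q\rfloor$. Within each group, the average truncated ratio has $P_0$-mean $1-o(1)$ and variance at most $\ell/\lfloor m/q\rfloor\to0$. The average of the $P_i$ over the group is therefore within $o(1)$ of $P_0$ in total variation. So the union of that group's events $A_i$ has $P_0$-probability at least $\epsilon-o(1)$. These $q$ unions are disjoint, which contradicts $q\epsilon>1$. ∎

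The chart below summarizes the horizons for $\mathcal F_d$ as $d\to\infty$.

| Standard of accuracy | Price tends to 1 | Price tends to $s>1$ |
|---|---|---|
| Mean squared error | $N\le(e/2)^{d/2}$ | $\log N\sim dJ(s)$ |
| Fixed probability of success | $N\le\exp\big((e/2)^{d/2}\big)$ | $\log\log N\sim dJ(s)$ |
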